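# Weak Latent Dimensions Determine the Minimax Rate for Covariate Effects in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic latent space models (LSMs) are used to estimate the effects of dyadic covariates while adjusting for unobserved, evolving node positions. We determine how accurately this can be done. Suppose that the coefficients have smoothness $\gamma$, the latent trajectories have smoothness $s\le1$, and $r$ latent dimensions may be weak or absent. For covariates such as group membership and distance, and sufficiently frequent snapshots containing about $N$ edges in total, the minimax rate is $N^{-\bar\gamma/(2\bar\gamma+1)}$. Here $\bar\gamma$ is the harmonic mean of $\gamma$ and $r$ copies of $\min(\gamma,2s)$. For a constant coefficient and Lipschitz trajectories the rate is $N^{-(2r+2)/(5r+4)}$, so every surplus dimension changes the exponent. The bounds match up to constants, and a polynomial-time estimator attains the rate without estimating any latent position. We also show that allowing for one weak dimension can force confidence intervals to be polynomially wider, even when that dimension is absent.

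## 1 Introduction

Many networks are observed repeatedly, and a common question is how an attribute of a pair of nodes affects their chance of being connected. A dynamic LSM addresses this through a logistic regression in which each node has an unobserved trajectory in $\mathbb R^d$ (Hoff et al., 2002; Durante and Dunson, 2014). Since the dimension is unknown, one often fits too many dimensions and lets a prior suppress the surplus. For example, Loyal (2024) fits six dimensions to a conflict network, retains two, and reports intervals for the effects of common language and distance.

The theory of LSMs mostly concerns latent positions and edge probabilities. It includes minimax rates for dynamic inner products (Zhao et al., 2024), inference for static positions (Li et al., 2023), and semiparametric estimation of positions shared across time (He et al., 2023). Covariate effects in static networks are studied by Ma et al. (2020) and Zeleneev (2026), and Jiang et al. (2026) combine observed and latent homophily in a model for edge transitions. For $n$ moving nodes and $M$ snapshots, Loyal (2024) bounds the error of the covariate term by $(nM)^{-1/5}$ under Lipschitz conditions. That bound requires a stable rank condition, which fails whenever the model has an intercept.

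The closest results on surplus dimensions concern linear panel regression with one low-rank nuisance matrix. There, overstating the number of strong factors is harmless (Moon and Weidner, 2015). Weak factors affect inference, but the parametric rate remains attainable in balanced panels (Zhu, 2019; Armstrong et al., 2022).

In this paper, we show that this conclusion fails when the low-rank matrix evolves in time, and we find the rate that replaces it. To our knowledge, this is the first minimax rate for covariate effects in a dynamic LSM. Rough nuisance functions are known to prevent parametric rates in other problems (Robins et al., 2009), and exponents that depend on overfitting occur in finite mixtures (Heinrich and Kahn, 2018). Here both effects enter one formula.

The upper bound rests on the fact that all minors of order $d+1$ of the latent term vanish. Estimated minors are classical in factor analysis (Drton et al., 2008). We aggregate them with mixed discriminants and normalize them so that factors of any strength can be handled together. The lower bound uses moment matching (Lepski et al., 1999). Its new ingredient is a construction of smooth random trajectories in $r$ dimensions that conceal a change in the coefficient from all joint moments of order at most $r$.

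Section 2 describes the model, Section 3 states the results, and Section 4 constructs the estimator. Section 5 discusses limitations. The supplementary material contains the proofs.

## 2 Dynamic LSMs with Covariates

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm. The Frobenius, operator, nuclear and Schatten-4 norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_4$. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in decreasing order. For symmetric $A$, its positive and negative parts are $A_+,A_-\succeq0$, and $e_j(A)$ is the $j$-th elementary symmetric polynomial of its eigenvalues, with $e_0=1$. Let $J=I_n-\mathbf 1\mathbf 1^\top/n$.

For finite $\gamma>0$, put $\ell=\lceil\gamma\rceil-1$. The class $\mathcal H^\gamma(K)$ contains the functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $K$ and satisfy $\|f^{(\ell)}(t)-f^{(\ell)}(t')\|\le K|t-t'|^{\gamma-\ell}$. The value $\gamma=\infty$ denotes *constant* functions bounded by $K$, with $\ell=0$ and $1/\gamma=0$.

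We fix $d,p\ge1$, $s\in(0,1]$, $\gamma\in(0,\infty]$ and $K\ge2$. Positive constants $c,C$ depend only on these quantities and may change between appearances.

### 2.2 The Model

At times $t_1<\dots<t_M$ in $[0,1]$ we observe symmetric adjacency matrices with independent entries
$$Y_{ij,m}\sim\text{Bernoulli}\{\operatorname{logit}^{-1}\Theta_{ij}(t_m)\},\qquad 1\le i\le j\le n,$$
where
$$\Theta_{ij}(t)=\log\rho+a_i(t)+a_j(t)+\beta(t)^\top x_{ij}(t)+u_i(t)^\top u_j(t).\tag{1}$$
The covariates $x_{ij}=x_{ji}$ take values in $\mathbb R^p$ and are known. The trajectories $u_i(t)\in\mathbb R^d$ form the rows of $U(t)$. We write $X_v(t)=[v^\top x_{ij}(t)]_{ij}$ for $v\in\mathbb R^p$.

This is the model of Loyal (2024), including its self-loops, with two additions. The activity effects $a_i(t)$ absorb the intercept, and the known factor $\rho\in(0,1]$ permits sparsity. The expected total number of edges is of order
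$$N=\rho n^2M,$$
and we assume $N\ge3$.

**Assumption 1.** Every subinterval of $[0,1]$ of length $l\ge K/M$ contains between $Ml/K$ and $KMl$ observation times. Each $x_{ij}$ belongs to $\mathcal H^s(K)$.

**Assumption 2.** For every $t$ and every unit vector $v$,
$$\sum_{k>d}\Big\{\lambda_k\big([JX_v(t)J]_+\big)^2+\lambda_k\big([JX_v(t)J]_-\big)^2\Big\}\ge n^2/K.$$

Assumption 2 is a quantitative form of identifiability. Its left side vanishes exactly when $JX_v(t)J=UU^\top-VV^\top$ for two $n\times d$ matrices, in which case the nuisance terms can absorb a change of $\beta(t)$ by $v$.

The assumption holds, for suitable $K$, if $\|X_v\|_F\ge cn$ and $\|X_v\|_F^2\ge(2d+3)\|X_v\|_{op}^2$. Indeed, its left side is the squared distance from $X_v$ to a matrix of rank at most $2d+2$. It also allows covariates of small stable rank. The same-group indicator for a fixed number $k$ of equal groups satisfies it exactly when $k\ge d+2$.

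For $0\le r\le d$, let $\mathcal P_r$ be the set of parameters $\vartheta=(\beta,a,U)$ such that $\beta\in\mathcal H^\gamma(K)$, all $a_i,u_i\in\mathcal H^s(K)$, and
$$\sigma_{d-r}^2\{JU(t)\}\ge\sqrt n/K\quad\text{for all }t.\tag{2}$$
Condition (2) is void when $r=d$. Thus $r$ counts the dimensions that may be weak or absent, and $\mathcal P_0\subset\dots\subset\mathcal P_d$. The usual strong factor condition would put $n$ in place of $\sqrt n$.

## 3 Minimax Theory

### 3.1 The Rate of Estimation

Define
$$\kappa=\min(\gamma,2s),\qquad \frac{r+1}{\bar\gamma_r}=\frac1\gamma+\frac r\kappa,\qquad \delta_r=N^{-1/(2+1/\bar\gamma_r)},\tag{3}$$
and put $\tau_r=\delta_r+\{\log N/(\rho M)\}^{\kappa}$.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for every $t_0\in[0,1]$ the estimator of Section 4 satisfies*
$$\sup_{\vartheta\in\mathcal P_r}\mathbb P_\vartheta\{\|\hat\beta(t_0)-\beta(t_0)\|>x\}\le C\tau_r^2/x^2\qquad\text{for all }x>0.$$
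*It uses $O(Mn^3\log N)$ arithmetic operations, counting an eigendecomposition as $O(n^3)$.*

Call a covariate a *kernel covariate* if its matrix $X$ is constant in time and is a difference of two positive semidefinite matrices with diagonal entries at most $K$. Examples are same-group indicators, bounded positive definite similarities, and Euclidean distances between points of a bounded set. The last example follows from the positive definiteness of $\|z\|+\|z'\|-\|z-z'\|$.

**Theorem 2 (Lower bound).** *Suppose that Assumption 1 holds, the first covariate is a kernel covariate, $n\ge C$, and $\rho M\delta_r^{1/\kappa}\ge1$. Then, for every $t_0\in[0,1]$,*
$$\inf_{\tilde\beta_1}\sup_{\vartheta\in\mathcal P_r}\mathbb E_\vartheta|\tilde\beta_1-\beta_1(t_0)|\ge c\,\delta_r .$$

**Corollary 1 (Minimax rate).** *Under the conditions of both theorems, if*
$$\rho M\delta_r^{1/\kappa}\ge\log N,\tag{4}$$
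*then*
$$\inf_{\tilde\beta}\sup_{\vartheta\in\mathcal P_r}\mathbb E_\vartheta\|\tilde\beta-\beta(t_0)\|\asymp\delta_r .$$

The corollary follows by integrating the tail bound in Theorem 1. For dense networks with $s=1$ and $\gamma\ge2$, condition (4) holds for large $n$ if $M\ge n^{2/3+c}$. For $s=\gamma=1$, it holds if $M\ge n^{1+c}$.

There are two phases. If $\gamma\le2s$ or $r=0$, then $\bar\gamma_r=\gamma$, and the rate is that of an oracle who knows all trajectories. In the Lipschitz setting of Loyal (2024), this rate is $(n^2M)^{-1/3}$, compared with the earlier bound $(nM)^{-1/5}$.

If $\gamma>2s$, each weak dimension has a polynomial cost. For constant coefficients and Lipschitz trajectories the rates are as follows.

| $r$ | 0 | 1 | 2 | 4 | limit of the exponent |
|---|---|---|---|---|---|
| $\delta_r$ | $N^{-1/2}$ | $N^{-4/9}$ | $N^{-3/7}$ | $N^{-5/12}$ | $N^{-2/5}$ |

Here is a heuristic for (3). To resolve an effect of size $\delta$, one can pool over a time $H=\delta^{1/\gamma}$. The average of $UU^\top$ is within $\delta$ of a rank-$d$ matrix only over the shorter time $h=\delta^{1/(2s)}$. Each of the $H/h$ short windows has noise level $(Nh)^{-1/2}$, and $r$ weak dimensions can hide the effect from the first $r$ moments. The effect therefore becomes detectable when $(H/h)(\delta^2Nh)^{r+1}\asymp1$, which gives (3).

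### 3.2 Adaptation and Uncertainty Quantification

Point estimation does not require knowledge of $r$.

**Corollary 2 (Adaptation).** *Under Assumptions 1 and 2, for each $\alpha\in(0,1)$ there is a single estimator whose error is at most $C\tau_r/\sqrt\alpha$ with probability at least $1-\alpha$, for every $r$ and every $\vartheta\in\mathcal P_r$.*

Theorem 1 also gives confidence intervals of length $C\tau_r/\sqrt\alpha$ with coverage $1-\alpha$ on $\mathcal P_r$. The next result shows that such intervals cannot exploit the absence of a surplus dimension.

**Theorem 3 (The cost of an absent dimension).** *Suppose that Assumption 1 holds, $\gamma>2s$, and $\rho M\delta_1^{1/\kappa}\ge1$. Let the first covariate have matrix $X=K\,\mathbb E(\xi\xi^\top)$ for a random vector $\xi\in[-1,1]^n$. Let $\vartheta_0\in\mathcal P_1$ have its last latent coordinate identically zero and satisfy the smoothness conditions with $K/2$ in place of $K$. If an interval $\hat I$ covers $\beta_1(t_0)$ with probability at least $1-\alpha>1/2$ throughout $\mathcal P_1$, then*
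$$\mathbb E_{\vartheta_0}\operatorname{length}(\hat I)\ge c_\alpha\delta_1 .$$

Same-group indicators have this form: give the groups independent random signs. For a constant effect and Lipschitz trajectories, with Assumption 2 and (4) for $r=0$, an analyst who knows that there are exactly $d-1$ strong dimensions can report intervals of length $O(N^{-1/2})$. An analyst who allows one more dimension needs length of order $N^{-4/9}$ on the same data. This applies to credible intervals under any shrinkage prior, if they are to have uniform frequentist coverage.

## 4 Estimation

### 4.1 Harmonic Log-Odds and Mixed Discriminants

Let $\operatorname{har}(k)=\sum_{j=1}^k1/j$, with $\operatorname{har}(0)=0$. If dyad $(i,j)$ is connected in $S_{ij}$ of $B$ consecutive snapshots, we estimate its average log-odds by
$$Z_{ij}=\operatorname{har}(S_{ij})-\operatorname{har}(B-S_{ij}).\tag{5}$$
Similar corrections to logarithms of counts are used in entropy estimation (Grassberger, 2003).

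Let $\Pi_j$ be the orthogonal projection onto the antisymmetric tensors in $(\mathbb R^n)^{\otimes j}$. For symmetric matrices define the mixed discriminant
$$D_j(R_1,\dots,R_j)=\operatorname{tr}\{\Pi_j(R_1\otimes\dots\otimes R_j)\},\qquad D_0=1.$$
It is symmetric and multilinear, and $D_j(R,\dots,R)=e_j(R)$; see Bapat (1989) for background. It is a fixed signed sum of products of traces, so it takes $O(n^3)$ operations to compute. Applying it to independent estimates of a matrix avoids the noise bias of a plug-in estimate of $e_j$.

### 4.2 The Algorithm

The algorithm uses a small constant $\eta\in(0,1)$ and a large constant $C_0$, both fixed in Appendix A. Set $\tau=C_0\tau_r$. If $\tau\ge1$, return zero. Otherwise put
$$H=\tau^{1/\gamma},\qquad h=\tau^{1/\kappa},\qquad W=\lceil H/h\rceil,\qquad \nu=(Nh)^{-1/2}.$$
Choose a closed interval $I\subset[0,1]$ of length $H$ containing $t_0$. Let $\mathcal V$ be the space of polynomial maps $I\to\mathbb R^p$ of degree at most $\ell$, with the supremum norm $\|\cdot\|_I$.

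**Algorithm 1 (Comparison of distinct $b,b'\in\mathcal V$).**

1. Let $x=\|b'-b\|_I$ be attained at $t_*$. Put $v=(b'-b)(t_*)/x$ and $\tilde X=JX_v(t_*)J/n$. By Assumption 2, after exchanging $b$ and $b'$ if necessary, $\sum_{k>d}\lambda_k(\tilde X_+)^2\ge1/(2K)$. Set
$$A=\tilde X_+^2,\qquad \Phi=\tilde X_+^{1/2}+\eta n^{-1/4}J,\qquad \mu=\max(x,\nu).$$
2. Take a subinterval of $I$ of length $\eta H$ containing $t_*$, and divide it into $W$ equal *windows*. Divide each window into equal *cells* indexed by $(j,l)$, $1\le l\le j\le d+1$.
3. In each cell compute $Z$ from (5), the average $\bar X$ of the matrices $X_{b(t_m)}(t_m)$, and $F_{jl}=\Phi(Z-\bar X)\Phi/n$.
4. In each window compute $\hat e_0=1$, $\hat e_j=D_j(F_{j1},\dots,F_{jj})$, and
$$L=\hat e_{d+1}-2^{-d-2}D_{d+1}(F_{d+1,1}+xA,\dots,F_{d+1,d+1}+xA),\qquad \hat Q=\sum_{j=0}^d|\hat e_j|\mu^{d-j}.$$
5. The winner is $b'$ if the sum of $L/\hat Q$ over the windows is positive, and $b$ otherwise.

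The first term of $\Phi$ isolates a part of the covariate that no rank-$d$ matrix can reproduce. The second term keeps the strong latent dimensions above the noise level, which is why the rate involves $r$ instead of $d$.

Let $b^*\in\mathcal V$ be the Taylor polynomial of $\beta$ at $t_0$. Then $b^*(t_0)=\beta(t_0)$, $\|b^*-\beta\|_I\le K\tau$ and $\|b^*\|_I\le2K$.

**Proposition 1.** *Under Assumptions 1 and 2, there are constants $\eta$, $C_0$ and $\Lambda\ge1$ such that the following holds on $\mathcal P_r$. If $x\ge\Lambda\tau$ and one of $b,b'$ is within $\eta x$ of $b^*$, then that candidate loses with probability at most $C\tau^2/x^2$.*

We turn comparisons into an estimator following Le Cam (1973) and Birgé (1983), in a multiscale form similar to that of Neykov (2023). Fix a lattice $\mathcal G\subset\mathcal V$ with covering radius at most $\eta/4$. After $I$ is rescaled to $[0,1]$, the lattice depends only on $p$, $\ell$ and $\eta$.

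**Algorithm 2 (Estimation).** Put $b_0=0$ and $x_k=2^{1-k}K$. For $k=0,1,\dots$, while $x_k\ge\tau$:

1. Take as candidates the points of $x_k\mathcal G$ within $2x_k$ of $b_k$.
2. Compare every pair of candidates at distance at least $x_k/4$.
3. Let $b_{k+1}$ be an undefeated candidate if there is one, and $b_k$ otherwise.

Return the last iterate, evaluated at $t_0$.

## 5 Discussion

When the coefficients are more than twice as smooth as the trajectories, the number of weak latent dimensions determines the exponent at which covariate effects can be learned. Parametric-rate intervals for a constant group effect then rest on an assumption about the latent space that the data cannot fully verify.

Several cases remain open. We do not determine the rate when (4) fails, when $s>1$, or when the covariates include lagged edges. For covariates that are not kernel covariates we prove only the upper bound. The lower bounds hold with or without self-loops, but the estimator uses them. Its constants have not been optimized for practical use, and we do not know whether a variational posterior attains (3).

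---

# Supplementary Material

## A Proof of Theorem 1

### A.1 Preliminaries

The following two lemmas are proved in Appendix D.

**Lemma S.1.** *Let $S$ be a sum of $B\ge\max(2,1/\rho)$ independent Bernoulli$(p_m)$ variables. Suppose that $|\operatorname{logit}p_m-\log\rho|\le C$ and that the $\operatorname{logit}p_m$ lie in an interval of length $\Omega$. Then $Z=\operatorname{har}(S)-\operatorname{har}(B-S)$ satisfies*
$$\Big|\mathbb EZ-\frac1B\sum_m\operatorname{logit}p_m\Big|\le C(\Omega^2+e^{-c\rho B}),\qquad \operatorname{Var}Z\le\frac C{\rho B}.$$

**Lemma S.2.** *Let $1\le j\le d+1$, and let $R_l,S_l$ be symmetric matrices with $\pm R_l\preceq S_l$.*

*(a) $|D_j(R_1,\dots,R_j)|\le D_j(S_1,\dots,S_j)$.*

*(b) If $T\succeq0$ and $D=D_{j-1}(S_1,\dots,S_{j-1})$, then*
$$\frac Dj\sum_{k>d}\lambda_k(T)\le D_j(S_1,\dots,S_{j-1},T)\le D\operatorname{tr}T.$$

*(c) Let $\Phi$ be symmetric, and let $\Xi_l$ be independent symmetric random matrices with $\mathbb E\operatorname{tr}(\Xi_lR)^2\le\nu^2\|R\|_F^2$ for every matrix $R$. For $k<j$,*
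$$\{\mathbb E D_j(R_1,\dots,R_k,\Phi\Xi_{k+1}\Phi,\dots,\Phi\Xi_j\Phi)^2\}^{1/2}\le(\nu\|\Phi\|_4^2)^{j-k}D_k(S_1,\dots,S_k).$$

### A.2 Proof of Proposition 1

Put $\iota=0$ if $b$ is the candidate near $b^*$, and $\iota=1$ if it is $b'$. We choose a small constant $\varepsilon\in(0,1)$ first, then $\eta$, then $C_0$ and $\Lambda$. The constants $c,C$ in Steps 1 and 2 do not depend on these four choices.

In Steps 1–4 we fix a window and a time $t'$ in it, and write
$$V=n^{-1/2}\Phi U(t'),\qquad G=VV^\top,\qquad Q_j(y)=\sum_{k=0}^je_k(G)y^{j-k}.$$
Since $G$ has rank at most $d$, we have $Q_d(y)=\prod_{k\le d}\{y+\lambda_k(G)\}$ and $Q_{d+1}(y)=yQ_d(y)$.

**Step 1: the mean in a cell.** We have $\Phi=\Phi J=J\Phi$, $\operatorname{tr}A\le K^2$ and $\|\Phi\|_4\le K^{1/2}+1$. Hölder's inequality for Schatten norms and the identity $\tilde X_+^{1/2}\tilde X\tilde X_+^{1/2}=A$ give
$$n^{-1}\|\Phi R\Phi\|_*\le Cn^{-1}\|R\|_F\le C\max_{i,j}|R_{ij}|,\qquad \|\Phi\tilde X\Phi-A\|_*\le C\eta.\tag{S.1}$$

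By construction, $\rho Mh\ge C_0^{1/\kappa}\log N$. For large $C_0$, Assumption 1 shows that each cell has $B\ge c\eta Mh$ observation times and that $e^{-c\rho B}\le N^{-1/2}\le\tau$. Within a window, each log-odds varies by at most $\Omega=Ch^{\min(s,\gamma)}$, and $\Omega^2\le C\tau$. By Lemma S.1, $\mathbb EZ$ equals the cell average of $\Theta$ up to an entrywise error $C\tau$.

Let $\bar U$ be the cell average of $U$. The cell average of $UU^\top$ equals $\bar U\bar U^\top$ plus the average of $(U-\bar U)(U-\bar U)^\top$. The entries of the latter are at most $Ch^{2s}\le C\tau$ in absolute value.

Equivalence of norms on polynomials bounds the derivative of $b'-b$ on $I$ by $Cx/H$. Hence $\|\beta(t)-b(t)-\iota xv\|\le C(\tau+\eta x)$ on the subinterval used by Algorithm 1. By Assumption 1, $X_{\beta(t)-b(t)}(t)$ there equals $\iota xX_v(t_*)$ up to an entrywise error $C(\tau+\eta^sx)$.

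The additive terms in (1) vanish after multiplication by $\Phi$ on both sides. With $\bar V=n^{-1/2}\Phi\bar U$, the matrix $F$ of the cell therefore satisfies, by (S.1),
$$\|\mathbb EF-\bar V\bar V^\top-\iota xA\|_*\le C(\tau+\eta^sx).$$
Also $\|\bar V-V\|_F^2\le Ch^{2s}\le C\tau$ and
$$\pm(\bar V\bar V^\top-G)\preceq\varepsilon G+(1+\varepsilon^{-1})(\bar V-V)(\bar V-V)^\top.$$
A symmetric $R$ satisfies $\pm R\preceq R_++R_-$, and this last matrix has trace $\|R\|_*$. Thus, for small $\eta$ and large $\Lambda$, every cell has a decomposition
$$\mathbb EF=G+\iota xA+R,\qquad \pm R\preceq\varepsilon(G+T),\qquad T\succeq0,\quad\operatorname{tr}T\le x.\tag{S.2}$$

**Step 2: the mean of $L$.** If $T_l\succeq0$ and $\operatorname{tr}T_l\le x$, Lemma S.2(b) gives
$$D_j(G+T_1,\dots,G+T_j)\le2^jQ_j(x).\tag{S.3}$$
For $0\le y\le2x$, we have $G+yA\preceq2K^2(G+T')$, where $T'=yA/(2K^2)$ has trace at most $x$.

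The cells are independent, so $\mathbb E\hat e_j=D_j(\mathbb EF_{j1},\dots,\mathbb EF_{jj})$. Expand this using (S.2). Lemma S.2(a) and (S.3) bound each term containing a remainder $R$, and give
$$|\mathbb E\hat e_j-e_j(G+\iota xA)|\le C\varepsilon Q_j(x).\tag{S.4}$$
In the same way,
$$\big|\mathbb EL-e_{d+1}(G+\iota xA)+2^{-d-2}e_{d+1}\{G+(\iota+1)xA\}\big|\le C\varepsilon xQ_d(x).$$

We now use three facts. First, $e_{d+1}(G)=0$. Second, $e_{d+1}(G+2xA)\le2^{d+1}e_{d+1}(G+xA)$ by Lemma S.2(a). Third, since $\sum_{k>d}\lambda_k(A)\ge1/(2K)$, repeated use of Lemma S.2(b) gives $e_{d+1}(G+xA)\ge cxQ_d(x)$. For small $\varepsilon$, these imply
$$(2\iota-1)\mathbb EL\ge cxQ_d(x).\tag{S.5}$$
Fix such an $\varepsilon$, small enough that $C\varepsilon\le1/4$ in (S.4). This fixes $\eta$, $C_0$ and $\Lambda$, and later constants may depend on them.

**Step 3: variances.** We have $F-\mathbb EF=\Phi\Xi\Phi$ with $\Xi=(Z-\mathbb EZ)/n$. Independence across dyads and Lemma S.1 give $\mathbb E\operatorname{tr}(\Xi R)^2\le C\nu^2\|R\|_F^2$ for every $R$. Expand $\hat e_j-\mathbb E\hat e_j$ into terms containing at least one noise matrix, and do the same for $L$. Lemma S.2(c) and (S.3) yield
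$$\operatorname{sd}(\hat e_j)\le C\sum_{k<j}Q_k(x)\nu^{j-k}\le C\nu Q_{j-1}(\mu),\qquad\operatorname{sd}(L)\le C\nu Q_d(\mu).\tag{S.6}$$

The two terms of $\Phi$ commute and are positive semidefinite, so $\Phi^2\succeq\eta^2n^{-1/2}J$. If $r<d$, condition (2) gives $\lambda_{d-r}(G)\ge\eta^2/(Kn)\ge c\nu$, because $\nu=n^{-1}(\rho Mh)^{-1/2}\le1/n$. For every $r$, the product formula for $Q_d$ now gives
$$Q_d(\mu)/Q_d(x)\le C(\mu/x)^r.\tag{S.7}$$

**Step 4: the weights.** We claim that $\omega=Q_d(\mu)/\hat Q$ satisfies
$$\mathbb E\omega\ge c,\qquad\mathbb E\omega^2\le C.\tag{S.8}$$
Abbreviate $Q_j(\mu)$ to $Q_j$. By (S.3), (S.4) and (S.6), $\mathbb E|\hat e_j|\le CQ_j$. Hence $\mathbb E\hat Q\le CQ_d$, and Jensen's inequality gives the first bound.

For the second, set $\hat Q_0=1$ and $\hat Q_j=|\hat e_j|+\mu\hat Q_{j-1}$, so that $\hat Q_d=\hat Q$. Note that $Q_j=e_j(G)+\mu Q_{j-1}$. If $e_j(G)\le\mu Q_{j-1}$, then $Q_j/\hat Q_j\le2Q_{j-1}/\hat Q_{j-1}$.

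Otherwise $e_j(G+\iota xA)\ge e_j(G)\ge Q_j/2$, so $\mathbb E\hat e_j\ge Q_j/4$ by (S.4). Chebyshev's inequality and (S.6) give
$$\mathbb P(\hat e_j<Q_j/8)\le C\mu^2Q_{j-1}^2/Q_j^2.$$
On this event we use $\hat Q_j\ge\mu\hat Q_{j-1}$. Since $\hat e_j$ and $\hat Q_{j-1}$ use different cells, they are independent, and
$$\mathbb E(Q_j/\hat Q_j)^2\le64+C\,\mathbb E(Q_{j-1}/\hat Q_{j-1})^2.$$
Induction on $j$ proves (S.8).

**Step 5: summing over windows.** Index the windows by $w$, and let $L'_w$ be the value of $(2\iota-1)L/Q_d(\mu)$ in window $w$. An error requires $\sum_w\omega_wL'_w\le0$. By (S.5)–(S.7), each $L'_w$ has mean at least $cx(x/\mu)^r$ and variance at most $C\nu^2$. All the variables $\omega_w,L'_w$ are independent. Applying Chebyshev's inequality conditionally on the weights gives
$$\mathbb P(\text{error})\le C\frac{\nu^2\mu^{2r}}{x^{2r+2}}\;\mathbb E\frac{\sum_w\omega_w^2}{(\sum_w\omega_w)^2}.$$
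The ratio inside the expectation is at most one. By (S.8), $\sum_w\omega_w\ge cW$ outside an event of probability $C/W$, and $\mathbb E\sum_w\omega_w^2\le CW$. The expectation is therefore at most $C/W$.

Finally, $\tau\ge\delta_r$ implies
$$\nu^{2r+2}/W\le N^{-r-1}h^{-r}H^{-1}=(N^{-1}\tau^{-1/\bar\gamma_r})^{r+1}\le\tau^{2r+2}.$$
Since $W\ge1$, this also gives $\nu^2/W\le\tau^2$. The error probability is thus at most $C(\tau/x)^{2r+2}$ when $\mu=\nu$, and at most $C(\tau/x)^2$ when $\mu=x$. Both are at most $C\tau^2/x^2$. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* The case $\tau\ge1$ is immediate, so let $\tau<1$. Let $b_k^\circ$ be a point of $x_k\mathcal G$ within $\eta x_k/4$ of $b^*$. Let $E_k$ be the event that it defeats every point of $x_k\mathcal G$ at distance between $x_k/4$ and $4x_k$ from it. This is a deterministic set of at most $C$ opponents. By Proposition 1, $\mathbb P(E_k^c)\le C\tau^2/x_k^2$ whenever $x_k\ge4\Lambda\tau$.

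Suppose that $\|b_k-b^*\|_I\le x_k$, as is true for $k=0$. On $E_k$, the point $b_k^\circ$ is an undefeated candidate, and every undefeated candidate is within $x_k/4$ of it. Hence $\|b_{k+1}-b^*\|_I\le x_{k+1}$.

Every step satisfies $\|b_{j+1}-b_j\|_I\le2x_j$. On $E_0\cap\dots\cap E_{k-1}$ the final error is therefore at most $5x_k$. If $x_k\ge4\Lambda\tau$, this event fails with probability at most $C\tau^2/x_k^2$. The error never exceeds $5x_0$, and the asserted tail bound is trivial for $x\le40\Lambda\tau$. This proves the bound for all $x$.

There are $O(\log N)$ comparisons. Each takes $O(Mn^2+Wn^3)$ operations, and $W\le M$. ∎

*Proof of Corollary 2.* We use the idea of Lepski (1990). For each $k=0,\dots,d$, take the ball of radius $C\tau_k/\sqrt\alpha$ around the estimator designed for $\mathcal P_k$. Starting from zero, project onto these balls in increasing order of $k$.

If $\vartheta\in\mathcal P_r$ and $C$ is large, then with probability at least $1-\alpha$ all balls with $k\ge r$ contain $\beta(t_0)$. After the projection with index $r$, the error is at most $2C\tau_r/\sqrt\alpha$. Later projections cannot increase it. ∎

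## B Proof of Theorem 2

### B.1 Preliminaries

Write $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products, and $\operatorname{Hel}$ bounds the total variation distance. The next lemma is proved in Appendix D.

**Lemma S.3.** *Let $P_\Delta$ be the law of finitely many independent Bernoulli variables with log-odds $\operatorname{logit}p_i+\Delta_i$. Suppose that the random vectors $\Delta,\Delta'$ have the same joint moments up to order $k\le d$. Suppose also that each almost surely satisfies $\max_i|\Delta_i|\le\zeta$ and $\sum_ip_i\Delta_i^2\le\zeta^2$. Then*
$$\operatorname{Hel}^2(\mathbb EP_\Delta,\mathbb EP_{\Delta'})\le C\zeta^{2k+2}.$$

Let $X$ be the matrix of the first covariate. Its entries have the form $\langle f_i,f'_j\rangle$ for vectors of squared norm at most $2K$. Grothendieck's theorem (see Pisier, 2012) states that such a matrix lies in $4K\operatorname{conv}\{yz^\top:y,z\in\{\pm1\}^n\}$. Symmetrizing and setting $\xi_\pm=(y\pm z)/2$, we obtain random vectors in $[-1,1]^n$ with
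$$X=4K\{\mathbb E(\xi_+\xi_+^\top)-\mathbb E(\xi_-\xi_-^\top)\}.\tag{S.9}$$

Choose a base parameter with $\beta=0$ and $a=0$ as follows. Split the nodes into $d-r+1$ nearly equal groups. Let the first $d-r$ columns of $U$ be the indicators of the first $d-r$ groups, and let the other columns be zero. For $n\ge C$, condition (2) holds, and it continues to hold however the last $r$ columns are filled. Denote the base log-odds by $\Theta_0$.

From now on, put
$$H=\delta_r^{1/\gamma},\qquad h=\delta_r^{1/\kappa},\qquad\theta=c_0\delta_r,$$
where $c_0<1$ is a small constant chosen last. By (3),
$$(H/h)(\theta^2Nh)^{r+1}=c_0^{2r+2}.\tag{S.10}$$
The hypothesis $\rho Mh\ge1$ gives $Nh\ge1$. With Assumption 1, it also shows that an interval of length $l\ge h$ contains at most $CMl$ observation times.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is positive exactly on $(-1,1)$ and has $\psi(0)=1$. If $\gamma=\infty$, take $\psi\equiv1$ instead. Set $g(t)=\psi^2\{(t-t_0)/H\}$. Then $\theta g\in\mathcal H^\gamma(Cc_0)$.

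Suppose first that $r=0$ or $\gamma\le2s$, so that $\bar\gamma_r=\gamma$. Compare the base parameter with the one that has $\beta_1=\theta g$. Lemma S.3 with $k=0$ bounds their squared Hellinger distance by $C\theta^2NH=Cc_0^2$, and Le Cam's two-point bound proves the theorem. In the remainder, $r\ge1$ and $\kappa=2s$.

### B.2 Random Trajectories in $r$ Dimensions

For integers $w$, define
$$\phi_w(t)=\psi\{(t-t_0)/H\}\cos\{\pi(t/h-w)/2\}\,1\{|t/h-w|\le1\}.$$
These functions are $C/h$-Lipschitz. They satisfy $\sum_w\phi_w^2=g$, and $\phi_w\phi_{w'}=0$ when $|w-w'|\ge2$. Call $w$ a *site* if $\phi_w$ is not identically zero on $[0,1]$. There are at most $CH/h$ sites.

A *particle* is a triple $(w,\sigma,k)$ consisting of a site, a sign and a weight $k\in\{1,\dots,r\}$. Given a finite multiset $z$ of particles, attach to each particle an independent *mark* $\xi$ distributed as $\xi_\sigma$, and put
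$$G^z(t)=\sum_{(w,\sigma,k)\in z}k\theta\,\phi_w(t)^2\,\xi\xi^\top.$$
Call $z$ *admissible* if, for every integer $w$, the positions $w$ and $w+1$ together carry at most $r$ particles. There are finitely many admissible configurations. Let $\pi$ be the uniform distribution on them.

Every admissible configuration is realized by valid trajectories. Proceeding from left to right, assign the particles at each site to distinct columns, among the last $r$, that were not used at the preceding site. Add $\sqrt{k\theta}\,\phi_w(t)\xi$ to the assigned column. Functions in one column have pairwise zero products, so the new columns contribute exactly $G^z(t)$ to $UU^\top$.

The new part of each row has norm at most $C\sqrt\theta$. Its increments are at most
$$C\sqrt\theta\min(1,|t-t'|/h)\le C\sqrt\theta\,h^{-s}|t-t'|^s=C\sqrt{c_0}\,|t-t'|^s.$$
For small $c_0$, the resulting parameter therefore lies in $\mathcal P_r$, with $\beta_1=\lambda\theta g$ for any $|\lambda|\le1$.

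### B.3 Matching Moments on a Block

Consider a block of five consecutive integers, with particles allowed only at those that are sites. Fix the particles at the two integers adjacent to the block. Under $\pi$, the block configuration is then uniform on the set $\mathcal Z$ of compatible configurations, and $|\mathcal Z|\le C$. Let $\chi$ be the sum of $\phi_w^2$ over the three middle integers. We regard matrix-valued functions as vectors indexed by $(i,j,m)$.

**Lemma S.4.** *There is a constant $\lambda_0\in(0,1)$, independent of $c_0$, with the following property. For $|\lambda|\le\lambda_0$, some probability distribution $\pi'$ on $\mathcal Z$ satisfies*
$$\mathbb E_{z\sim\pi'}f(G^z)=\mathbb E_{z\sim\mathrm{Unif}(\mathcal Z)}f(G^z+\lambda\theta\chi X)$$
*for every polynomial $f$ of degree at most $r$. Both expectations include the marks.*

*Proof.* Fix $z\in\mathcal Z$. Taylor's formula, (S.9) and multilinearity give
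$$\mathbb Ef(G^z+\lambda\theta\chi X)=\mathbb Ef(G^z)+\sum_{j=1}^r\frac{(4K\lambda)^j}{j!}\sum_{(w_l,\sigma_l)_{l\le j}}\Big(\prod_l\sigma_l\Big)\mathbb E f^{(j)}(G^z)[\Gamma_1,\dots,\Gamma_j].$$
Here each $w_l$ ranges over the middle sites, and $\Gamma_l=\theta\phi_{w_l}^2\xi\xi^\top$ uses a new independent mark distributed as $\xi_{\sigma_l}$.

By Lagrange interpolation, there are numbers $\alpha_0,\dots,\alpha_r$ such that $P'(0)=\sum_k\alpha_kP(k)$ for all univariate polynomials $P$ of degree at most $r$. Thus
$$f^{(j)}(G^z)[\Gamma_1,\dots,\Gamma_j]=\sum_{k_1,\dots,k_j=0}^r\Big(\prod_l\alpha_{k_l}\Big)f\Big(G^z+\sum_lk_l\Gamma_l\Big).$$
The last argument is distributed as $G^{z^+}$, where $z^+$ adds at most $r$ particles to $z$ at the middle sites.

The configuration $z^+$ may be inadmissible. To correct this, use the identity
$$f\Big(\sum_ly_l\Big)=\sum_{|S|\le r}\sum_{T\subseteq S}(-1)^{|S\setminus T|}f\Big(\sum_{l\in T}y_l\Big).$$
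It follows from Möbius inversion, because differences of $f$ of order greater than $r$ vanish. Applied to the particles of $z^+$, it expresses $\mathbb Ef(G^{z^+})$ as a bounded linear combination of values $\mathbb Ef(G^{z'})$ with $z'\subseteq z^+$ and $|z'|\le r$. Each such $z'$ belongs to $\mathcal Z$: it has at most $r$ particles, and its particles at the two ends of the block were already in $z$.

We have found numbers $q(z,z')$, independent of $f$ and bounded by $C|\lambda|$ in absolute value, with
$$\mathbb Ef(G^z+\lambda\theta\chi X)=\mathbb Ef(G^z)+\sum_{z'\in\mathcal Z}q(z,z')\,\mathbb Ef(G^{z'}).$$
Set $\pi'(z')=|\mathcal Z|^{-1}\{1+\sum_zq(z,z')\}$. These weights are nonnegative for small $|\lambda|$ and give the required identity. Taking $f=1$ shows that they sum to one. ∎

### B.4 Proof of Theorem 2

Lemma S.4 conceals a change of the coefficient only on separated blocks. To cover the whole time interval, we apply it twice, in opposite directions and starting both times from $\pi$.

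Write $g=\chi_0+\chi_1$, where $\chi_0$ sums $\phi_w^2$ over $w\equiv1,2,3\pmod 6$ and $\chi_1$ sums over the other residues. Let $\mathbb P_*$ be the mixture law of the data with log-odds
$$\Theta_0+G^z+\lambda_0\theta\chi_0X,\qquad z\sim\pi.$$
This intermediate law need not come from $\mathcal P_r$.

Call the integers $w\equiv5\pmod6$ separators. Given the particles at the separators, the blocks $\{6k,\dots,6k+4\}$ are independent under $\pi$. Define $\pi_0$ by keeping the law at the separators and replacing each conditional block law by that of Lemma S.4 with $\lambda=\lambda_0$. Let $\mathbb P_0$ be the mixture with log-odds $\Theta_0+G^z$, $z\sim\pi_0$.

Condition on the particles and marks at the separators, which have the same law under $\mathbb P_0$ and $\mathbb P_*$. Both data laws then factor over the time intervals $[(6k-1)h,(6k+5)h)$, and at most $CH/h$ factors differ. In each factor, the log-odds consist of a common fixed part and a random part. The fixed part has edge probabilities at most $C\rho$. The random part has at most $Cn^2Mh$ coordinates, each bounded by $C\theta$, and its moments up to order $r$ agree under the two laws.

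Since $Nh\ge1$, Lemma S.3 applies with $\zeta^2=C\theta^2Nh$. Subadditivity, convexity and (S.10) give
$$\operatorname{Hel}^2(\mathbb P_0,\mathbb P_*)\le C(H/h)(\theta^2Nh)^{r+1}=Cc_0^{2r+2}.$$

Construct $\pi_1$ from $\pi$ in the same way, with blocks and separators translated by three and with $\lambda=-\lambda_0$. The middle integers are now those defining $\chi_1$. Let $\mathbb P_1$ be the mixture with log-odds $\Theta_0+\lambda_0\theta gX+G^z$, $z\sim\pi_1$. Since $g-\chi_1=\chi_0$, the same argument gives $\operatorname{Hel}^2(\mathbb P_1,\mathbb P_*)\le Cc_0^{2r+2}$.

For small $c_0$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2$. Both are mixtures over $\mathcal P_r$, and $\beta_1(t_0)$ equals $0$ under the first and $\lambda_0\theta$ under the second. Under one of them, any estimator errs by at least $\lambda_0\theta/2$ with probability at least $1/4$. The minimax risk is therefore at least $\lambda_0c_0\delta_r/8$. ∎

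## C Proof of Theorem 3

Use $H,h,\theta,g,\phi_w$ from Appendix B with $r=1$. Attach independent fair bits to the integers, and let $I_w$ indicate that the bits at $w,w+1$ are $1,0$. Then $\mathbb EI_w=1/4$ and $I_wI_{w+1}=0$. Let $\xi_w$ be independent copies of $\xi$, independent of the bits.

Modify $\vartheta_0$ by subtracting $\theta g$ from $\beta_1$ and replacing its last latent column by $2\sqrt{K\theta}\sum_wI_w\phi_w\xi_w$. As in Appendix B.2, the new parameter lies in $\mathcal P_1$ for small $c_0$. Its log-odds differ from those of $\vartheta_0$ by
$$\Delta=\theta\sum_w\phi_w^2\,(4KI_w\xi_w\xi_w^\top-X).$$
This array has mean zero and entries bounded by $C\theta$. Let $\mathbb P_1$ be the resulting mixture.

For $e=(i,j,m)$, let $p_e$ and $p_e(\Delta)$ be the edge probabilities before and after the change. Put $y_e=\{p_e(\Delta)-p_e\}/\sqrt{p_e(1-p_e)}$. Taylor's theorem gives $|y_e|\le C\sqrt\rho\,\theta$ and $|\mathbb Ey_e|\le C\sqrt\rho\,\theta^2$. If $y'$ is an independent copy of $y$, then
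$$1+\chi^2(\mathbb P_1,\mathbb P_{\vartheta_0})=\mathbb E\prod_e(1+y_ey'_e)\le\mathbb E\exp\Big(\sum_wS_w\Big),$$
where $S_w$ sums $y_ey'_e$ over the observations with $t_m\in[wh,(w+1)h)$.

At most $CH/h$ of the $S_w$ can be nonzero. They satisfy $|S_w|\le C\theta^2Nh$ and $\mathbb ES_w\le C\theta^4Nh\le C(\theta^2Nh)^2$. Each $S_w$ depends only on the bits and marks at $w,w+1,w+2$, so those in one residue class modulo three are independent. Hölder's inequality over the three classes, Hoeffding's lemma and (S.10) give
$$1+\chi^2(\mathbb P_1,\mathbb P_{\vartheta_0})\le\exp\{C(H/h)(\theta^2Nh)^2\}=\exp(Cc_0^4).$$

Choose $c_0$, depending on $\alpha$, so that the total variation distance is at most $(1-2\alpha)/2$. Under $\mathbb P_{\vartheta_0}$, the interval then contains both the original and the modified value of $\beta_1(t_0)$ with probability at least $(1-2\alpha)/2$. These values are $c_0\delta_1$ apart. ∎

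## D Auxiliary Technical Results

*Proof of Lemma S.1.* Let $(S',q_m)$ be either $(S,p_m)$ or $(B-S,1-p_m)$, and let $\bar q$ be the mean of the $q_m$. In both cases $q_m\asymp\bar q\ge c\rho$ and $|q_m-\bar q|\le C\bar q\,\Omega$. Since $\operatorname{har}(k)=\int_0^1\{1-(1-y)^k\}\,dy/y$,
$$\mathbb E\operatorname{har}(S')=\int_0^1\Big\{1-\prod_m(1-q_my)\Big\}\frac{dy}y.$$

For numbers $z_m\in[0,z_*]$ with mean $\bar z$, we have
$$\Big|\prod_mz_m-\bar z^B\Big|\le\tfrac12z_*^{B-2}\sum_m(z_m-\bar z)^2.$$
To see this, integrate over $[0,1]$ the derivative of $t\mapsto\prod_m\{\bar z+t(z_m-\bar z)\}$, which equals
$$-\frac tB\sum_{m<m'}(z_m-z_{m'})^2\prod_{k\ne m,m'}\{\bar z+t(z_k-\bar z)\}.$$

Replacing each $q_m$ by $\bar q$ therefore changes $\mathbb E\operatorname{har}(S')$ by at most $CB\bar q^2\Omega^2\int_0^\infty ye^{-cB\bar qy}\,dy\le C\Omega^2$. After this replacement the expectation is
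$$\sum_{j=1}^B\frac{1-(1-\bar q)^j}j=\operatorname{har}(B)+\log\bar q+\sum_{j>B}\frac{(1-\bar q)^j}j.$$
The last sum is at most $e^{-B\bar q}/(B\bar q)\le Ce^{-c\rho B}$. Taylor's theorem gives $\log\bar q=B^{-1}\sum_m\log q_m+O(\Omega^2)$. Subtracting the two cases proves the bias bound.

Let $S'_{-m}$ omit the $m$-th summand. The Efron–Stein inequality gives $\operatorname{Var}\operatorname{har}(S')\le\sum_mq_m\mathbb E(1+S'_{-m})^{-2}$. Moreover,
$$\mathbb E(1+S'_{-m})^{-2}\le2\int_0^1y\,\mathbb E(1-y)^{S'_{-m}}\,dy\le\frac2{(\mathbb ES'_{-m})^2}\le\frac C{(B\bar q)^2}.$$
Both harmonic numbers thus have variance at most $C/(\rho B)$. ∎

*Proof of Lemma S.2.* On rank-one matrices,
$$D_j(v_1v_1^\top,\dots,v_jv_j^\top)=\det[v_a^\top v_b]_{a,b\le j}/j!\ge0.$$
Hence $D_j$ is nonnegative on positive semidefinite arguments. Write $R_l=(S_l+R_l)/2-(S_l-R_l)/2$. Both halves are positive semidefinite and they sum to $S_l$, so expanding gives (a).

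Let $P$ project onto the orthogonal complement of $v_1,\dots,v_k$. Factorizing the Gram determinant, and then using multilinearity, gives for all symmetric $T_l$
$$D_j(v_1v_1^\top,\dots,v_kv_k^\top,T_{k+1},\dots,T_j)=\binom jk^{-1}D_k(v_1v_1^\top,\dots,v_kv_k^\top)\,D_{j-k}(PT_{k+1}P,\dots,PT_jP).\tag{S.11}$$
For $k=j-1\le d$ and $T\succeq0$, we have $\sum_{i>d}\lambda_i(T)\le\operatorname{tr}(PTP)\le\operatorname{tr}T$. Decomposing each $S_l$ into rank-one matrices proves (b).

For (c), decompose both halves of each $R_l$ into rank-one matrices. By Minkowski's inequality, it suffices to treat $R_l=S_l=v_lv_l^\top$. Put $q=j-k$. Since $\Pi_q$ commutes with tensor powers, the last factor in (S.11) is
$$\operatorname{tr}\{\Pi_q(\Phi P\Phi)^{\otimes q}(\Xi_{k+1}\otimes\dots\otimes\Xi_j)\}.$$
By independence, the second-moment operator of the tensor product is the tensor product of the second-moment operators. Its norm is at most $\nu^{2q}$. The displayed variable therefore has second moment at most $\nu^{2q}\|\Phi P\Phi\|_F^{2q}\le(\nu\|\Phi\|_4^2)^{2q}$. ∎

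*Proof of Lemma S.3.* We may assume $\zeta\le1/16$. The function $\varphi_i(z)=\log(1-p_i+p_ie^z)-p_iz$ is analytic on $|z|\le1/2$, where $|\varphi_i(z)|\le Cp_i|z|^2$. For fixed $\Delta$, put
$$\mathcal L(z)=\exp\Big\{z\sum_i\Delta_i(Y_i-p_i)-\sum_i\varphi_i(z\Delta_i)\Big\},$$
so that $\mathcal L(1)=dP_\Delta/dP_0$. For complex $|z|\le1/(8\zeta)$,
$$\mathbb E_{P_0}|\mathcal L(z)|^4=\exp\sum_i\{\varphi_i(4\Delta_i\operatorname{Re}z)-4\operatorname{Re}\varphi_i(z\Delta_i)\}\le C.$$
By Cauchy's formula and Minkowski's inequality, the $j$-th Taylor coefficient of $\mathcal L$ has $L^4(P_0)$ norm at most $C(8\zeta)^j$. This coefficient is a homogeneous polynomial of degree $j$ in $\Delta$.

Let $\bar{\mathcal L}$ and $\bar{\mathcal L}'$ be the likelihood ratios of the two mixtures. The terms of order at most $k$ cancel in their difference, so $\|\bar{\mathcal L}-\bar{\mathcal L}'\|_{L^4}\le C\zeta^{k+1}$. Also,
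$$\mathbb E_{P_0}\mathcal L(1)^{-2}=\exp\sum_i\{\varphi_i(-2\Delta_i)+2\varphi_i(\Delta_i)\}\le C,$$
and Jensen's inequality gives $\|1/\bar{\mathcal L}\|_{L^2}\le C$. Therefore
$$\operatorname{Hel}^2(\mathbb EP_\Delta,\mathbb EP_{\Delta'})\le\mathbb E_{P_0}\frac{(\bar{\mathcal L}-\bar{\mathcal L}')^2}{\bar{\mathcal L}}\le\|\bar{\mathcal L}-\bar{\mathcal L}'\|_{L^4}^2\,\|1/\bar{\mathcal L}\|_{L^2}\le C\zeta^{2k+2}.\qquad∎$$
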